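\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\X}{\mathbf X}
\newcommand{\G}{\mathcal G}

\begin{document}

\title[Linear functionals under infinite Fisher information]{Estimation of Arbitrary Linear Functionals in Inverse Regression Models with Infinite Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider inverse regression with random design and a known error density that behaves like $y^{\alpha-1}$, $0<\alpha\le2$, at an endpoint of its support, so that the Fisher information is infinite. The regression function ranges over a H\"older ball of order $s$ in $d$ variables. We prove that every linear functional, whether or not it lies in the range of the adjoint operator, has up to constants the same minimax risk as in Gaussian white noise of variance $n^{-(2s+d)/(\alpha s+d)}$, or $(n\log n)^{-1}$ if $\alpha=2$. The constants do not depend on the functional. This holds when $2\alpha+d/s>2$, hence for all bounded densities of this type, and for $s\le1$ the threshold cannot be lowered. For $\alpha=2$ and functionals in the range of the adjoint we also find the exact asymptotic minimax risk. It exceeds the parametric value by the factor $1+d/(2s)$.
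\end{abstract}

\maketitle

\section{\textbf{Introduction}}

The theory of estimating a linear functional $\langle f,\varphi\rangle$ from indirect observations $Y=(Kf)(X)+\varepsilon$ rests on the finiteness of the Fisher information $I(\psi)$ of the error density $\psi$. If $\varphi=K^*\gamma$ for a square integrable $\gamma$, the optimal asymptotic variance is $\|\gamma\|^2/(nI(\psi))$. Klaassen, Lee \& Ruymgaart (2002) construct an estimator that attains it for sufficiently smooth $f$. If $\varphi$ is not in the range of $K^*$, regular $\sqrt n$-consistent estimators do not exist (van der Vaart (1991), Trabs (2015)). For errors with finite variance the rate is then that of the Gaussian white noise model, where the minimax risk of every linear functional is given up to constants by a modulus of continuity (Ibragimov \& Hasminskii (1984), Donoho \& Liu (1991), Donoho (1994); see also Goldenshluger \& Pereverzev (2000)). In either case the errors enter through a single noise level, which serves all operators and all functionals. In this paper we ask whether this remains true when $I(\psi)=\infty$, as for uniform or exponential errors.

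For direct observations much is known about such errors. Let $\psi$ behave like $y^{\alpha-1}$ at an endpoint, with $\alpha<2$. A location parameter can be estimated at the rate $n^{-1/\alpha}$ (Ibragimov \& Hasminskii (1981)), and a function of smoothness $s$ on an interval at the rate $n^{-s/(\alpha s+1)}$ (Hall \& Van Keilegom (2009), Jirak \emph{et al.} (2014)). For densities with jumps the approximating experiment is Poisson rather than Gaussian (Meister \& Rei\ss{} (2013)). The work closest to ours concerns $\alpha=1$ and integrals of the unknown function. Korostelev \& Tsybakov (1993) found the rate $n^{-(s+1/2)/(s+1)}$ for the area under a boundary curve, up to a logarithm that was removed by Gayraud (1997). Rei\ss{} \& Selk (2017) attain it for square integrable weights and $s\le1$ by unbiased estimators, and Rei\ss{} \& Wahl (2019) treat nonlinear integrals. These results do not cover functionals without a square integrable weight, which are typical of inverse problems.

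We will show that a single noise level does exist. For a regression function of smoothness $s$ in $d$ variables its square is $n^{-(2s+d)/(\alpha s+d)}$, so that it depends on the parameter space as well as on the errors. Every linear functional is exactly as hard, up to constants, as in Gaussian white noise of that level, provided that $2\alpha+d/s>2$. This yields a necessary and sufficient condition for estimability at the rate $n^{-1/2}$, which is strictly weaker than the range condition. At $\alpha=2$, where the information diverges logarithmically, we obtain an asymptotically efficient estimator and an explicit variance to replace $\|\gamma\|^2/(nI(\psi))$.

Two obstacles have to be overcome. First, local estimators based on extreme observations have a bias as large as their standard deviation, and this bias does not average out. In Section 3 we remove it without a logarithmic loss. Secondly, lower bounds based on two hypotheses, or on independent local perturbations at one scale, are in general too weak. In Section 4 we show that a random perturbation of the regression function, spread over all fine scales, makes the likelihood regular in every direction. Section 5 deals with efficiency, and Section 6 with the conditions and with the following example.
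\bigskip

\textbf{Example. }Klaassen \emph{et al.} (2002) ask whether the weight of a suspended cable can be seen from its shape. The load $f$ and the shape $g$ are related by
\begin{equation}
-g''=f \text{ on } [0,1],\qquad g(0)=g(1)=0. \tag{1.1}
\end{equation}
The weight $\int_0^1f=g'(0)-g'(1)$ violates the range condition. We will see that for uniform errors and loads of smoothness $\beta$ its optimal rate is $n^{-(\beta+1)/(\beta+3)}$. Hence the weight of a cable with a Lipschitz load can be seen at the rate $n^{-1/2}$.

For a periodic membrane in $d$ dimensions let $(1-\Delta)g=f$, and consider the load carried by the slab $0\le x_1\le\frac12$. With $s=\beta+2$ and $1\le\alpha<2$, its optimal rate is
\begin{equation}
n^{-\frac{(s-1)(2s+d)}{(2s+1)(\alpha s+d)}}. \tag{1.2}
\end{equation}
This rate depends on $d$, whereas the rate $n^{-(s-1)/(2s+1)}$ for normal errors does not.

\section{\textbf{The model, the functionals, and the error density}}

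Let $\X$ be the cube $[0,1]^d$ or the torus $\mathbb R^d/\mathbb Z^d$, and let $\|\cdot\|$ be the norm of $L^2(\X)$. Fix $s>0$ and put $p=\lceil s\rceil-1$. By $C^s$ we denote the Banach space of functions on $\X$ whose derivatives of order $p$ are H\"older continuous of order $s-p$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
\begin{equation}
Y=(Kf)(X)+\varepsilon=g(X)+\varepsilon, \tag{2.1}
\end{equation}
and $X$ is uniform on $\X$ and independent of $\varepsilon$. The operator $K$ is an isomorphism from a Banach space of input functions onto $C^s$. Examples are the identity, and $(1-\Delta)^{-1}$ on the space $C^\beta$ of the torus, with noninteger $\beta$ and $s=\beta+2$. Boundary conditions are discussed in Section 6.1. We assume that $Kf$ belongs to
\begin{equation}
\G=\{g:\|g\|_{C^s}\le L\}. \tag{2.2}
\end{equation}

Any continuous linear functional of $f$ can be written as $\theta(g)$, with $\theta$ a continuous linear functional on $C^s$. We call $\theta$ \emph{regular} if $\theta(g)=\int\gamma g$ for some $\gamma\in L^2(\X)$. For $\langle f,\varphi\rangle$ this is the range condition $\varphi=K^*\gamma$. The minimax risk and the modulus of continuity are
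\begin{align}
R_n(\theta)&=\inf_T\sup_{g\in\G}\E_g(T-\theta(g))^2, \tag{2.3}\\
\omega(\theta,\eta)&=\sup\{|\theta(g)|:g\in\G,\ \|g\|\le\eta\}. \tag{2.4}
\end{align}
By convexity of the loss, $R_n$ is unchanged if randomized estimators are allowed. In Gaussian white noise of level $\eta$ the minimax risk is within absolute constant factors of $\omega(\theta,\eta)^2$ (Donoho (1994)); we use this only to interpret the results. Changing $\eta$ or $L$ by a constant factor changes $\omega$ by at most a constant factor. A ball in the norm of the input space therefore gives the same rates as (2.2).

The error density $\psi$ is known, and we place the left endpoint of its support at $0$. It is positive and locally absolutely continuous on an interval $(0,y_*)$, $y_*\le\infty$, and vanishes elsewhere. For some $y_0<y_*/2$ and $0<\alpha\le2$ we assume that
\begin{equation}
\psi(y)=y^{\alpha-1}\ell(y),\qquad 0<y\le y_0, \tag{2.5}
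\end{equation}
and, if $y_*<\infty$, that for some $\alpha_*\ge\alpha$
\begin{equation}
\psi(y_*-y)=y^{\alpha_*-1}\ell_*(y),\qquad 0<y\le y_0. \tag{2.6}
\end{equation}
Here $\ell$ and $\ell_*$ are positive and twice continuously differentiable on $[0,y_0]$. With $\rho(y)=\min(y,y_*-y)$ we finally require that
\begin{equation}
\int_{\rho>r}(\psi')^2/\psi<\infty\quad\text{for all } r>0. \tag{2.7}
\end{equation}
No moments are needed. The uniform, exponential, Pareto and half-normal densities have $\alpha=1$, and the triangular and Epanechnikov densities have $\alpha=2$. Gamma and beta densities provide all other values.

Unless stated otherwise, $c$ and $C$ are generic positive constants depending only on $\psi,s,d,L$, and $n$ exceeds such a constant. We write $a\asymp b$ for $cb\le a\le Cb$. The \emph{effective noise level} $\eta_n$ is defined by
\begin{equation}
\eta_n^2=\begin{cases}n^{-(2s+d)/(\alpha s+d)},&\alpha<2,\\ (n\log n)^{-1},&\alpha=2.\end{cases} \tag{2.8}
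\end{equation}
For $0<r\le1$ let $J(r)=r^{\alpha-2}$ if $\alpha<2$, and $J(r)=1+\log(1/r)$ if $\alpha=2$. With $1/h=2\lceil\eta_n^{-2/(2s+d)}\rceil$ and $\tau=h^s$ we have
\begin{equation}
\eta_n^2\asymp h^d\tau^2\asymp\frac1{nJ(\tau)},\qquad nh^d\tau^\alpha\le C, \tag{2.9}
\end{equation}
and $nh^d\tau^\alpha\asymp1$ if $\alpha<2$. Thus $J(\tau)$ will take the place of the Fisher information.

It is useful to write $\psi$ as a mixture of regular densities. Put $x(y)=\max\{0,\log_2(y_0/(2\rho(y)))\}$. For $j\ge0$ let $\chi_j=\cos(\pi(x-j)/2)$ where $|x-j|\le1$, and $\chi_j=0$ elsewhere. Then $\sum_j\chi_j^2=1$ on $(0,y_*)$ and $|\chi_j'|\le C2^j$. For $j\ge1$ we have $\rho\asymp2^{-j}$ and $|\psi'/\psi|\le C2^j$ on the support of $\chi_j$. Both the probability of this support and $\pi_j=\int\chi_j^2\psi$ are of order $2^{-j\alpha}$. Using (2.7) for $j=0$, we see that the densities $\psi_j=\chi_j^2\psi/\pi_j$ have absolutely continuous square roots and
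\[
I(\psi_j)=4\pi_j^{-1}\int\{(\chi_j\sqrt\psi)'\}^2\le C4^j .
\]
We may therefore generate $\varepsilon$ by first drawing a \emph{label} $t$, equal to $2^{-j}$ with probability $\pi_j$, and then drawing from $\psi_j$. Summing geometric series gives, for $0<r\le1$,
\begin{equation}
I(\psi_j)\le Ct^{-2},\qquad \Pb(t\le r)\le Cr^\alpha,\qquad \E\min(1,r^2/t^2)\le Cr^2J(r). \tag{2.10}
\end{equation}

\section{\textbf{Construction of a rate optimal estimator}}

Our aim is an estimator $Z(\gamma)$, linear in $\gamma\in L^2(\X)$, such that
\begin{equation}
\sup_{g\in\G}\E_g\Big(Z(\gamma)-\int\gamma g\Big)^2\le C\eta_n^2\|\gamma\|^2. \tag{3.1}
\end{equation}
The usual estimator, an average of the $(Y_i-\E\varepsilon)\gamma(X_i)$, only achieves the order $1/n$. We will use instead unbiased transforms of residuals that involve only errors close to the endpoint. They come from a resolvent kernel, a device known from deconvolution (van Es \emph{et al.} (1998)).
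\medskip

\textbf{Lemma 3.1. }\emph{Assume} (2.5). \emph{For every twice continuously differentiable $F$ vanishing outside $[-r,r]$ there is a bounded function $F^\sharp$ such that}
\begin{align}
\E F^\sharp(u+\varepsilon)&=F(u)\quad\text{if } r+|u|\le y_0, \tag{3.2}\\
|F^\sharp(u+\varepsilon)|&\le C\|F''\|_\infty(r+|u|)^{2-\alpha}\,1\{\varepsilon\le r+|u|\}\quad\text{for all } u. \tag{3.3}
\end{align}

\textbf{Proof. }We first work with measures on $[0,y_0]$. Let $\mu(dz)=z^{1-\alpha}dz$ if $\alpha<2$, and let $\mu$ be the unit mass $\delta_0$ if $\alpha=2$. Then $\phi(y)=(\mu*\psi)(y)$ equals
\[
y\int_0^1(1-v)^{1-\alpha}v^{\alpha-1}\ell(yv)\,dv\qquad\text{or}\qquad y\ell(y),
\]
respectively. In both cases $\phi(0)=0$, $\phi'(0)>0$ and $\phi''$ is bounded. Hence $\phi=(\phi'(0)\delta_0+\phi'')*\iota$, where $\iota(y)=y$. The Neumann series
\[
\nu=\sum_{k\ge0}(-1)^k\phi'(0)^{-k-1}(\phi'')^{*k}
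\]
converges in total variation, since $(\phi'')^{*k}$ has norm at most $(y_0\|\phi''\|_\infty)^k/k!$. It is the convolution inverse of $\phi'(0)\delta_0+\phi''$. The signed measure $\kappa=\nu*\mu$ on $[0,y_0]$ therefore satisfies $\kappa*\psi=\iota$ there, and $|\kappa|([0,z])\le Cz^{2-\alpha}$ for all $z>0$.

Put $F^\sharp(y)=\int F''(y+z)\,\kappa(dz)$. Since $F''(u+\varepsilon+z)=0$ unless $\varepsilon+z\le r+|u|$, we obtain (3.3). If $r+|u|\le y_0$, then
\[
\E F^\sharp(u+\varepsilon)=\int_0^\infty F''(u+w)\,w\,dw=F(u).\qquad\square
\]

Residuals are formed with a local polynomial estimator of the linear programming type, as in Jirak \emph{et al.} (2014). Divide $\X$ into cubes $Q$ of side $h$. We write $|\cdot|_Q$ for the supremum norm and $\|\cdot\|_Q$ for the $L^2$-norm on $Q$. Let $\mathcal P$ denote the polynomials of degree at most $p$. By Taylor's theorem there is a constant $C_0\ge1$ such that for all $g\in\G$ and all $Q$ some $P_0\in\mathcal P$ satisfies
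\begin{equation}
g-2C_0\tau\le P_0\le g\quad\text{on } Q. \tag{3.4}
\end{equation}
There are also constants $M$ and $c_0>0$ such that, when $Q$ is divided into $M$ equal subcubes $A_1,\dots,A_M$, every $P\in\mathcal P$ satisfies
\begin{align}
|P|&\ge\tfrac12|P|_Q\quad\text{on some } A_j, \tag{3.5}\\
P&\ge c_0|P|_Q\quad\text{on some } A_j,\quad\text{provided that } \textstyle\int_QP\ge0. \tag{3.6}
\end{align}
Indeed, after scaling to the unit cube, the polynomials with $|P|_Q=1$ form a compact set with uniformly bounded gradients, and those with $\int_QP\ge0$ have a positive maximum.

Given a pilot sample, let $\hat g$ on $Q$ be a measurable choice of a maximizer of $\int_QP$ over the $P\in\mathcal P$ that satisfy $|P|_Q\le L+2C_0$ and $P(X_i)\le Y_i$ for all pilot observations with $X_i\in Q$. Write $\delta=g-\hat g$ and $D_Q=|\delta|_Q/\tau$.
\medskip

\textbf{Lemma 3.2. }\emph{Let $1/h$ be any integer and $\tau=h^s$. Suppose that the size of the pilot sample is $m$, or Poisson with mean $m$, where $mh^d\tau^\alpha\ge c$. Then $\Pb_g(D_Q>x)\le C\exp(-cx^\alpha)$ for all $x>0$ and $g\in\G$.}
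\medskip

\textbf{Proof. }We may assume that $x$ is large and, since $\delta$ is bounded, that $x\tau\le C$. The polynomial $P_0$ satisfies the constraints, so (3.6) applies to $P=\hat g-P_0$. If $D_Q>x$, then $|P|_Q\ge x\tau/2$. For some $j$, all pilot observations in $A_j$ then satisfy
\[
\varepsilon_i\ge P(X_i)-2C_0\tau\ge c_0x\tau/4 .
\]
By (2.5) this has probability at most $M\exp\{-cmh^d(x\tau)^\alpha\}$. $\square$
\medskip

For the rest of this section let $\alpha<2$; the case $\alpha=2$ is treated in Section 5. Put $q=\lceil4/\alpha\rceil$ and $m=n/(2q+4)$. We use $q+2$ independent samples whose sizes are Poisson with mean $m$: a pilot sample and samples $S_0,S_1,\dots,S_q$. They are taken as consecutive blocks of the data. With probability at most $e^{-cn}$ their total size exceeds $n$, and then we put $Z(\gamma)=0$. This adds at most $L^2\|\gamma\|^2e^{-cn}$ to the risk and will be ignored. Observations in disjoint subsets of $\X$ are now independent.

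Fix a smooth $\chi$ with $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $r_l=24C_0\tau2^l$ for $0\le l\le l_n$, where $l_n$ is the last index with $r_l\le y_0/4$. Define $F_0(u)=u\chi(u/r_0)$ and, for $l\ge1$,
\[
F_l(u)=u\{\chi(u/r_l)-\chi(u/r_{l-1})\},\qquad H_l(u)=\chi(16u/r_l).
\]
Then $\sum_lF_l(u)=u$ for $|u|\le y_0/8$. With the residuals $e_i=Y_i-\hat g(X_i)=\delta(X_i)+\varepsilon_i$ we form, for each cube $Q$,
\begin{align}
U_l&=\frac1m\sum_{i\in S_0}1_Q(X_i)\gamma(X_i)F_l^\sharp(e_i), \tag{3.7}\\
V_l^{a,j}&=\frac{M}{mh^d}\sum_{i\in S_a}1_{A_j}(X_i)H_l^\sharp(e_i),\qquad 1\le a\le q,\ 1\le j\le M. \tag{3.8}
\end{align}
The sum of the $U_l$ would correct the bias of $\int_Q\gamma\hat g$. Its variance is too large, however, because the terms with large $l$ are noisy even when they estimate zero. We therefore introduce the multipliers $W_0=1$ and
\begin{equation}
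W_l=\prod_{a=1}^q\Big(1-\prod_{j=1}^MV_l^{a,j}\Big),\qquad l\ge1. \tag{3.9}
\end{equation}
These have expectation one whenever $U_l$ is needed, and are usually very small. Telescoping sums with multipliers of mean one are familiar from unbiased simulation (Rhee \& Glynn (2015)); here the multipliers are estimated from the data. The estimator is
\begin{equation}
Z(\gamma)=\sum_QZ_Q,\qquad Z_Q=\int_Q\gamma\hat g+\sum_{l=0}^{l_n}U_lW_l. \tag{3.10}
\end{equation}

\textbf{Proposition 3.3. }\emph{For $\alpha<2$ the estimator} (3.10) \emph{satisfies} (3.1).
\medskip

\textbf{Proof. }Fix $Q$, and let $\E_0$ and $\Var_0$ be conditional on the pilot sample. For each $l$ the variables $U_l$ and $V_l^{a,j}$ are conditionally independent.

Suppose first that $|\delta|_Q\le y_0/8$. By (3.2), $\E_0U_l=\int_Q\gamma F_l(\delta)$, and $\E_0V_l^{a,j}$ is the average of $H_l(\delta)$ over $A_j$. If $l\ge1$ and $\E_0U_l\ne0$, then $|\delta|_Q\ge r_l/2$. From (3.4) and (3.5), applied to $P_0-\hat g$, it follows that
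\[
|\delta|\ge r_l/4-3C_0\tau\ge r_l/8\quad\text{on some } A_j .
\]
For this $j$ we have $\E_0V_l^{a,j}=0$ for all $a$, so that $\E_0W_l=1$. Thus $\E_0U_lW_l=\E_0U_l$ in every case, and
\begin{equation}
\E_0Z_Q=\int_Q\gamma g\qquad\text{if } |\delta|_Q\le y_0/8. \tag{3.11}
\end{equation}

Next we bound second moments, without any restriction on $\delta$. Put $B=1+|\delta|_Q/r_l\le1+D_Q$. Since $\Pb(\varepsilon\le z)\le Cz^\alpha$ for all $z>0$, (3.3) gives for $|u|\le|\delta|_Q$
\[
\E|H_l^\sharp(u+\varepsilon)|\le CB^2,\qquad \E H_l^\sharp(u+\varepsilon)^2\le CB^4r_l^{-\alpha}.
\]
The same bounds hold for $F_l^\sharp/r_l$. The formulas for the mean and variance of a Poisson sum, together with (2.9), yield
\begin{gather}
\E_0U_l^2\le CB^4(h^dr_l^2+r_l^{2-\alpha}/m)\|\gamma\|_Q^2\le CB^44^l\eta_n^2\|\gamma\|_Q^2, \tag{3.12}\\
|\E_0V_l^{a,j}|\le CB^2,\qquad \Var_0V_l^{a,j}\le CB^42^{-l\alpha}. \tag{3.13}
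\end{gather}
If $|\delta|_Q\le r_l/16$, then $B\le2$ and all $V_l^{a,j}$ have mean one. In that case
\[
\E_0W_l^2=\prod_a\Big\{\prod_j(1+\Var_0V_l^{a,j})-1\Big\}\le C2^{-ql\alpha}\le C16^{-l}.
\]
Otherwise $2^l\le CD_Q$, and (3.13) gives $\E_0W_l^2\le CB^{4qM}\le C16^{-l}(1+D_Q)^{4qM+4}$. In both cases $\E_0(U_lW_l)^2\le C4^{-l}(1+D_Q)^C\eta_n^2\|\gamma\|_Q^2$. Moreover $|\int_Q\gamma\delta|\le CD_Q\eta_n\|\gamma\|_Q$. By Minkowski's inequality and Lemma 3.2,
\begin{equation}
\E\Big(Z_Q-\int_Q\gamma g\Big)^2\le C\eta_n^2\|\gamma\|_Q^2. \tag{3.14}
\end{equation}

The $Z_Q$ are independent, so $\Var Z(\gamma)\le C\eta_n^2\|\gamma\|^2$. By (3.11), (3.14) and the Schwarz inequality, the bias is at most
\[
C\eta_n\sum_Q\|\gamma\|_Q\,\Pb(|\delta|_Q>y_0/8)^{1/2}\le C\eta_n\|\gamma\|h^{-d/2}\exp(-c\tau^{-\alpha})\le C\eta_n\|\gamma\|.\qquad\square
\]

Now let $\theta$ be arbitrary. Embed $C^s$ diagonally in $C^s\times L^2$, equipped with the norm $\max(\|g_1\|_{C^s}/L,\|g_2\|/\eta_n)$. On the diagonal $\theta$ has norm $\omega(\theta,\eta_n)$. The Hahn--Banach theorem provides $\gamma_n\in L^2$ and a functional $\theta_n$ such that
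\begin{equation}
\theta(g)=\int\gamma_ng+\theta_n(g),\qquad \eta_n\|\gamma_n\|+\sup_{g\in\G}|\theta_n(g)|=\omega(\theta,\eta_n). \tag{3.15}
\end{equation}
This is the decomposition behind affine estimation in white noise (Donoho (1994)). Our estimator of $\theta(g)$ is $Z(\gamma_n)$.

\section{\textbf{The main theorem}}

\textbf{Theorem 4.1. }\emph{Let the assumptions of Section} 2 \emph{hold. There are positive constants $c,C,n_0$, depending only on $\psi,s,d,L$, with the following properties.}

(i) \emph{For all $n\ge n_0$ and every continuous linear functional $\theta$,}
\begin{equation}
R_n(\theta)\le C\,\omega(\theta,\eta_n)^2. \tag{4.1}
\end{equation}

(ii) \emph{If $2\alpha+d/s>2$, then for all $n\ge n_0$ and every such $\theta$ also}
\begin{equation}
R_n(\theta)\ge c\,\omega(\theta,\eta_n)^2. \tag{4.2}
\end{equation}

(iii) \emph{If $\theta$ is regular, then for any $0<\alpha\le2$ we have $R_n(\theta)\asymp\eta_n^2\|\gamma\|^2$ for all $n$ beyond a value depending on $\gamma$.}
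\medskip

\textbf{Proof. }Part (i) follows from (3.1) and (3.15), and the upper bound in (iii) from (3.1). For $\alpha=2$, (3.1) is contained in (5.5), whose derivation uses only Lemmas 3.1 and 3.2. We prove the lower bounds in four steps. Throughout, the variables $\xi$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, which has mean zero and finite Fisher information.
\smallskip

\emph{Step 1: perturbations with disjoint supports.} Let $b_1,\dots,b_k$ be functions with $|b_j|\le1$, such that the sets $\{b_j\ne0\}$ are disjoint and have volume at most $v$. Suppose that $a\sum x_jb_j\in\G$ for all $x\in[-1,1]^k$. Write $\psi$ as any mixture whose components are declared good or bad. Let $\bar\pi$ be the total weight of the bad components. Let $\bar I$ be the sum over the good components of weight times Fisher information. We claim that
\begin{equation}
R_n(\theta)\ge\frac{(1-v\bar\pi)^{2n}}{nv\bar I+C/a^2}\sum_j\theta(b_j)^2. \tag{4.3}
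\end{equation}

To see this, take the prior $g=a\sum\xi_jb_j$ and reveal the component from which each error was drawn. This can only lower the Bayes risk. The $\xi_j$ are independent a posteriori, so the Bayes risk is the sum over $j$ of $\theta(b_j)^2$ times the expected posterior variance of $a\xi_j$. Let $G$ be the event that all observations in $\{b_j\ne0\}$ have good components, and let $\mathcal I$ be the sum of their Fisher informations. The van Trees inequality (Gill \& Levit (1995)) bounds a Bayes risk from below by the reciprocal of the sum of the informations in the sample and in the prior. We apply it conditionally on the design and the components, and then use the Schwarz inequality. The expected posterior variance is thus at least
\[
\E\frac{1_G}{\mathcal I+C/a^2}\ge\frac{\Pb(G)^2}{\E1_G\mathcal I+C/a^2}.
\]
Since $\Pb(G)\ge(1-v\bar\pi)^n$ and $\E1_G\mathcal I\le nv\bar I$, this proves (4.3).

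Now use the mixture of Section 2, and call a label bad if $t\le\tau$. By (2.10), $\bar\pi\le C\tau^\alpha$ and $\bar I\le CJ(\tau)$. In view of (2.9) we obtain
\begin{equation}
R_n(\theta)\ge ca^2\sum_j\theta(b_j)^2\qquad\text{if } a\le\tau \text{ and } v\le(2h)^d. \tag{4.4}
\end{equation}
Let $b$ be smooth with compact support in $(0,1)^d$ and $0\le b\le1$, and let $b_Q$ be its copy on the cube $Q$. For $\gamma\in L^2$,
\begin{equation}
h^{-d}\sum_Q\Big(\int\gamma b_Q\Big)^2\to\Big(\int b\Big)^2\|\gamma\|^2\qquad\text{as } h\to0. \tag{4.5}
\end{equation}
For continuous $\gamma$ this is convergence of Riemann sums. It extends to $L^2$ because the left side is a nonnegative quadratic form bounded by $\|\gamma\|^2$. Taking a fixed $b\ne0$ and $a=c\tau$ in (4.4) proves (iii).
\smallskip

\emph{Step 2: a perturbation on all fine scales.} From now on assume that $2\alpha+d/s>2$, and fix $\sigma>s$ with $2\alpha+d/\sigma>2$. Let $b$ now be smooth with support in $(-1,1)^d$, with $0\le b\le1$ and $b=1$ on $[-\frac12,\frac12]^d$. For $l\ge0$ put $h_l=2^{-l}h$ and $b_{l,z}(x)=b(x/h_l-z)$, where $h_lz$ runs through the grid of mesh $h_l$ in $\X$. For every $x$ and $l$ there is a $z$ with $b_{l,z}(x)=1$. Define
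\begin{equation}
\zeta=\sum_{l\ge0}a_l\sum_z\xi_{l,z}b_{l,z},\qquad a_l=c_1\tau2^{-l\sigma}=c_1h_l^s2^{-l(\sigma-s)}. \tag{4.6}
\end{equation}
The inner sum has $C^s$-norm at most $Ch_l^{-s}$. Hence the series converges in $C^s$, and $\|\zeta\|_{C^s}\le L/2$ for a small constant $c_1$.

For fixed $l$, the parities of the coordinates of $z$ split the $b_{l,z}$ into $2^d$ families with disjoint supports. Applying (4.4) to each family, with $a=ch_l^s$, gives $h_l^{2s}\sum_z\theta(b_{l,z})^2\le CR_n(\theta)$. Consequently
\begin{equation}
\E\,\theta(\zeta)^2\le\sum_la_l^2\sum_z\theta(b_{l,z})^2\le CR_n(\theta). \tag{4.7}
\end{equation}
So adding $\zeta$ changes the functional by no more than the order of the minimax error.
\smallskip

\emph{Step 3: the perturbed model is regular.} Fix $w\in\G$. For $|u|\le\frac12$ let $P_u$ be the law of the sample when $g=uw+\zeta$, averaged over $\zeta$. We will prove that the Hellinger distance $H$ satisfies
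\begin{equation}
H^2(P_0,P_u)\le Cu^2\|w\|^2/\eta_n^2. \tag{4.8}
\end{equation}

Condition on the design and on the labels $t_1,\dots,t_n$. Let $x=(x_{l,z})$ be a finitely supported array and $y\in\mathbb R^n$. We say that $(x,y)$ \emph{represents} the vector in $\mathbb R^n$ with coordinates
\[
\sum_{l,z}a_lx_{l,z}b_{l,z}(X_i)+y_i,
\]
and we give the pair the Hilbert norm defined by $|(x,y)|^2=\sum x_{l,z}^2+\sum y_i^2/t_i^2$.

If $(x,y)$ represents $(w(X_i))_{i\le n}$, then the responses under $P_u$ are the same function of $(\xi+ux,\varepsilon+uy)$ as the responses under $P_0$ are of $(\xi,\varepsilon)$. Shifting a density with Fisher information $I$ by $r$ costs at most $Ir^2/4$ in squared Hellinger distance. This squared distance is subadditive over products and does not increase under mappings. By (2.10), its conditional value is therefore at most $Cu^2|(x,y)|^2$. The design and the labels have the same law under $P_0$ and $P_u$. It thus suffices to find a representation with
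\begin{equation}
\E|(x,y)|^2\le CnJ(\tau)\|w\|^2. \tag{4.9}
\end{equation}

We represent each coordinate separately and add the results. For the indices with $t_i>\tau$ we take $x=0$ and $y_i=w(X_i)$. By (2.10) their total contribution satisfies (4.9).

Call $i$ \emph{special} if $t_i\le\tau$. The $i$th unit vector can be represented with $x=0$, at the cost $t_i^{-2}$. Alternatively, for any $l$ we may choose $z$ with $b_{l,z}(X_i)=1$ and take
\[
x_{l,z}=1/a_l,\qquad y_i=0,\qquad y_j=-b_{l,z}(X_j)\quad(j\ne i),
\]
the other entries of $x$ being zero. With distances measured in the maximum norm, this costs at most $a_l^{-2}+\Sigma_{i,l}$, where
\[
\Sigma_{i,l}=\sum_{j\ne i}t_j^{-2}\,1\{|X_j-X_i|\le2h_l\}.
\]
We choose the option that realizes
\[
K_i=\tau^2\min\Big\{t_i^{-2},\ \min_{l\ge0}(a_l^{-2}+\Sigma_{i,l})\Big\},
\]
and multiply it by $w(X_i)$. The pairs so obtained for two special indices $i,j$ are orthogonal if $|X_i-X_j|>4h$. Let $N_i$ be the number of special $j$, including $i$, with $|X_j-X_i|\le4h$. Bounding each inner product by the mean of the two squared norms, we find that the sum of these pairs has squared norm at most
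\begin{equation}
\tau^{-2}\sum_{i\text{ special}}N_iK_iw(X_i)^2. \tag{4.10}
\end{equation}

Put $u_l=2^{-l\sigma}$. If $K_i>(1+c_1^{-2})u_l^{-2}$, then both $t_i<\tau u_l$ and $\Sigma_{i,l}>(\tau u_l)^{-2}$. Given $X_i$ these two events are independent. The first has probability at most $C(\tau u_l)^\alpha$. By (2.9) and (2.10), the second has probability at most
\[
n(4h_l)^d\,\E\min\{1,(\tau u_l/t)^2\}\le C2^{-ld}u_l^2\,\frac{J(\tau u_l)}{J(\tau)}\le C(1+l)u_l^{\alpha+d/\sigma}.
\]
Hence
\begin{equation}
\Pb\big(K_i>(1+c_1^{-2})u_l^{-2}\,\big|\,X_i\big)\le C\tau^\alpha(1+l)u_l^{2\alpha+d/\sigma}. \tag{4.11}
\end{equation}
By the choice of $\sigma$ we can fix $r$ with $1<r<\alpha+d/(2\sigma)$. Summing (4.11) over $l$ then gives
\[
\E(K_i^r1\{t_i\le\tau\}\mid X_i)\le C\tau^\alpha .
\]
Given $X_i$, the number of special $j\ne i$ within distance $4h$ is independent of $t_i$ and binomial, with mean at most $Cnh^d\tau^\alpha\le C$. Therefore also $\E(N_i^{r/(r-1)}1\{t_i\le\tau\}\mid X_i)\le C\tau^\alpha$. By H\"older's inequality, the expectation of (4.10) is at most
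\[
Cn\tau^{\alpha-2}\|w\|^2\le CnJ(\tau)\|w\|^2 .
\]
This proves (4.9), and hence (4.8).
\smallskip

\emph{Step 4: conclusion.} Let $w\in\G$ satisfy $\|w\|\le\eta_n$. By (4.8) there is a constant $u\in(0,\frac12]$ for which the total variation distance between $P_0$ and $P_u$ is at most $\frac12$. Let $T$ be an estimator with maximal risk $R\ge R_n(\theta)$. Both $\zeta$ and $uw+\zeta$ lie in $\G$, so (4.7) implies
\[
\int T^2\,dP_0+\int(T-u\theta(w))^2\,dP_u\le4R+4\E\,\theta(\zeta)^2\le CR .
\]
The left side is at least
\[
\tfrac12u^2\theta(w)^2\int\min(dP_0,dP_u)\ge\tfrac14u^2\theta(w)^2 .
\]
Taking the supremum over $w$ and the infimum over $T$ yields (4.2). $\square$
\medskip

Since $\omega$ is monotone in $\eta$ and $\eta_{n+1}/\eta_n\to1$, the theorem identifies the functionals that can be estimated at the parametric rate.
\medskip

\textbf{Corollary 4.2. }\emph{Let $\alpha<2$ and $2\alpha+d/s>2$. Then $nR_n(\theta)$ is bounded if and only if}
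\begin{equation}
\omega(\theta,\eta)=O\big(\eta^{(\alpha s+d)/(2s+d)}\big),\quad\text{as } \eta\to0. \tag{4.12}
\end{equation}

The range condition is equivalent to $\omega(\theta,\eta)=O(\eta)$, and the exponent in (4.12) is smaller than one.

\section{\textbf{Efficient estimation when the information diverges logarithmically}}

In this section $\alpha=2$ and $\theta$ is regular, with $\gamma\ne0$. We call the right endpoint \emph{active} if $y_*<\infty$ and $\alpha_*=2$. Put $\lambda=\ell(0)+\ell_*(0)$ in that case and $\lambda=\ell(0)$ otherwise, so that
\begin{equation}
\int_{\rho>r}(\psi')^2/\psi=\lambda\log(1/r)+O(1),\quad\text{as } r\to0. \tag{5.1}
\end{equation}

We construct a one-step estimator from a truncated score. Compute $\hat g$ from the first $m=\lfloor n/\log n\rfloor$ observations, on cubes of side $h_0=1/\lceil m^{1/(2s+d)}\rceil$, and put $r=h_0^s\log n$. By Lemma 3.2,
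\begin{equation}
\Pb(\|\delta\|_\infty>r)\le Cn\exp(-c\log^2n),\qquad \log(1/r)\sim\frac{s}{2s+d}\log n. \tag{5.2}
\end{equation}
Let $A(y)=y^{-1}\{1-\chi(y/(4r))\}\chi(8y/y_0)$ for $y>0$, and $A(y)=0$ otherwise. It is supported in $[4r,y_0/4]$, and $|A''(y)|\le Cy^{-3}$. Put $S(y)=-A(y)+A(y_*-y)$, where the second term is omitted unless the right endpoint is active. Let $\Lambda(u)=\E S(u+\varepsilon)$.

For $|u|\le2r$ and $y$ in the support of $A$ we have
\[
\psi(y-u)=\ell(0)y+O(r+y^2),\qquad \psi'(y)=\ell(0)+O(y),
\]
and similarly at an active right endpoint. Using $\Lambda'(0)=-\int S\psi'$ and $\Lambda''(u)=\int S''(y)\psi(y-u)\,dy$, we find uniformly in $|u|\le2r$ that
\begin{equation}
\begin{gathered}
\Lambda(0)=O(1),\qquad \Lambda'(0)=\lambda\log(1/r)+O(1),\qquad |\Lambda''(u)|\le C/r,\\
\E S(u+\varepsilon)^2=\lambda\log(1/r)+O(1).
\end{gathered}\tag{5.3}
\end{equation}

The nonlinear part of $\Lambda$ is removed by Lemma 3.1. The function
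\[
F(u)=\chi(u/r)\{\Lambda(u)-\Lambda(0)-\Lambda'(0)u\}
\]
vanishes outside $[-2r,2r]$ and has $\|F''\|_\infty\le C/r$. By (3.3), $|F^\sharp|\le C/r$, and $\E F^\sharp(u+\varepsilon)^2\le C$ for $|u|\le r$. Hence $\Psi=(S-\Lambda(0)-F^\sharp)/\Lambda'(0)$ satisfies $|\Psi|\le C/r$ and, uniformly in $|u|\le r$,
\[
\E\Psi(u+\varepsilon)=u,\qquad \E\Psi(u+\varepsilon)^2=\frac{1+o(1)}{\lambda\log(1/r)}.
\]
Define
\begin{equation}
Z(\gamma)=\int\gamma\hat g+\frac1{n-m}\sum_{i>m}\gamma(X_i)\Psi(Y_i-\hat g(X_i)). \tag{5.4}
\end{equation}
Given a pilot sample with $\|\delta\|_\infty\le r$, this estimator is unbiased. Its terms are i.i.d., with mean at most $r\|\gamma\|$ in absolute value and variance $(1+o(1))\|\gamma\|^2/(\lambda\log(1/r))$. For any other pilot sample the conditional risk is at most $C\|\gamma\|^2/r^2$. In view of (5.2),
\begin{equation}
\E_g\Big(Z(\gamma)-\int\gamma g\Big)^2=(1+o(1))\,\frac{2s+d}{s\lambda}\,\frac{\|\gamma\|^2}{n\log n}, \tag{5.5}
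\end{equation}
uniformly in $g\in\G$ and in $\gamma$. Lindeberg's condition holds conditionally, because $\gamma\in L^2$, $|\Psi|\le C/r$ and $r\sqrt{n/\log n}\to\infty$.

For the lower bound we return to (4.3). Take cubes of side $h_1=1/\lceil n^{1/(2s+d)}\rceil$ and the functions $b_Q$ of (4.5), so that $v=h_1^d$. Let $a=c_bh_1^s$, where the constant $c_b$, depending on $b$, is so small that the perturbations lie in $\G$. Put $r_1=h_1^s/\log n$. Let $\chi_*$ be $0$ for $\rho\le r_1$, $1$ for $\rho\ge2r_1$, and linear in $\rho$ in between. We declare $\chi_*^2\psi$ to be the good part of $\psi$ and the remainder to be bad. Then $nv\bar\pi=O(nh_1^dr_1^2)\to0$. By (5.1),
\[
\bar I=4\int\{(\chi_*\sqrt\psi)'\}^2=\lambda\log(1/r_1)+O(1)\sim\frac{s\lambda}{2s+d}\log n .
\]
Moreover $a^{-2}=O(nv)=o(nv\bar I)$. Now (4.3) and (4.5) give
\[
\liminf_{n\to\infty}\,n\log n\,R_n(\theta)\ge\frac{2s+d}{s\lambda}\Big(\int b\Big)^2\|\gamma\|^2,
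\]
and $\int b$ can be taken arbitrarily close to one. We have proved the following result.
\medskip

\textbf{Theorem 5.1. }\emph{Let the assumptions of Section} 2 \emph{hold with $\alpha=2$, and let $\theta(g)=\int\gamma g$ with $0\ne\gamma\in L^2$. Then, for all $s>0$ and $L>0$,}
\begin{equation}
\lim_{n\to\infty}n\log n\,R_n(\theta)=\Big(1+\frac d{2s}\Big)\frac{2\|\gamma\|^2}{\lambda}. \tag{5.6}
\end{equation}
\emph{The estimator} (5.4) \emph{attains this limit. For every $g\in\G$, $\sqrt{n\log n}\,(Z(\gamma)-\theta(g))$ is asymptotically normal with mean zero and variance} (5.6).
\medskip

For a location parameter and a single endpoint, the maximum likelihood estimator has asymptotic variance $2/(\lambda n\log n)$ (Woodroofe (1972)). The factor $1+d/(2s)$ is thus the price of not knowing the shape of $g$. It has no counterpart in the bound $\|\gamma\|^2/(nI(\psi))$, which comes from a one-dimensional submodel. It arises because the score has to be truncated at the accuracy with which $g$ is known locally, and not at $n^{-1/2}$.

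\section{\textbf{Some comments on the examples, the conditions,\\ and series estimators}}

\textbf{6.1. The cable and the membrane.} Let $d=1$ and $s>1$. Compare $g$ with its Taylor polynomial on an interval of length $1/k$, and use the equivalence of norms on $\mathcal P$. This gives
\[
\|g'\|_\infty\le C(k^{3/2}\|g\|+k^{1-s}\|g\|_{C^s}),\qquad k\ge1 .
\]
A single bump of width $1/k$ and height $ck^{-s}$ shows that this is sharp. For the derivative at a point, or the difference of the derivatives at two distinct points, we therefore have, for small $\eta$,
\begin{equation}
\omega(\theta,\eta)\asymp\eta^{(s-1)/(s+1/2)}. \tag{6.1}
\end{equation}

For the membrane let $\bar g(x_1)$ be the average of $g$ over the other coordinates. The load on the slab equals $\int_0^{1/2}\bar g+\bar g'(0)-\bar g'(\frac12)$. Averaging does not increase either norm, and functions of $x_1$ alone are admissible. Hence (6.1) holds in every dimension, and Theorem 4.1 gives (1.2).

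For the cable, loads in $C^\beta$ correspond to the $g\in C^{\beta+2}$ with $g(0)=g(1)=0$. All upper bounds remain valid on this subclass. So do the lower bounds in Theorems 4.1(iii) and 5.1, which use only functions vanishing near the boundary. These results cover the Fourier coefficients of the load.

For the weight, (4.1) and (6.1) bound the root mean squared error by $Ch^{s-1}$. For a matching lower bound compare $g=0$ with $g(x)=c_2\tau b(x/h)$. Here $b$ is smooth, $|b|\le1$, $b(0)=0$, $b'(0)=1$, and $b$ vanishes on $[\frac12,\infty)$. By (2.10) and the convexity of $H^2$, a shift of $\psi$ by $u$ costs at most $Cu^2J(|u|)$. The squared Hellinger distance between the two samples is thus at most $Cnh(c_2\tau)^2J(c_2\tau)$, which is small for a small constant $c_2$. The two weights differ by $c_2h^{s-1}$. For every $\alpha<2$ the optimal rate is therefore
\begin{equation}
n^{-(\beta+1)/(\alpha(\beta+2)+1)}. \tag{6.2}
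\end{equation}
\medskip

\textbf{6.2. The condition $2\alpha+d/s>2$.} This condition holds whenever $\psi$ is bounded, and for every $\alpha$ if $d\ge2s$. It is not an artifact of the proof. When errors are very concentrated at the endpoints, pairs of neighbouring observations reveal rapid oscillations of $g$ more accurately than white noise of level $\eta_n$ would.
\medskip

\textbf{Proposition 6.1. }\emph{Let $s\le1$ and $2\alpha+d/s<2$, and suppose that $y_*<\infty$ and $\alpha_*=\alpha$. Then there are functionals $\theta^{(n)}$ with}
\[
R_n(\theta^{(n)})\le Ch^{1-\alpha-d/(2s)}\,\omega(\theta^{(n)},\eta_n)^2 .
\]
\emph{In particular, part} (ii) \emph{of Theorem} 4.1 \emph{fails.}
\medskip

\textbf{Proof. }The assumptions force $d=1$ and $\alpha<1$. Divide $\X$ into $k=2\lceil\eta_n^{-1/s}\rceil$ equal intervals $I_1,\dots,I_k$, and put
\[
\theta^{(n)}(g)=\sum_{j\text{ odd}}\Big(\int_{I_j}g-\int_{I_{j+1}}g\Big).
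\]
The function $ck^{-s}\sin(\pi kx)$ shows that $\omega(\theta^{(n)},\eta_n)\ge ck^{-s}$. Note that $k\asymp h^{-1-1/(2s)}$ and $n\asymp h^{-\alpha s-1}$. Since $\alpha s<s-\frac12\le1/(2s)$, we have $n/k\to0$.

As in Section 3, use a Poisson sample of mean size $n/2$. For odd $j$, both $I_j$ and $I_{j+1}$ are occupied with probability $p_n\asymp(n/k)^2$. In that case select an observation $(X,Y)$ from the first interval and an observation $(X',Y')$ from the second, at random. Then
\[
Y-Y'+y_*=u+\varepsilon+(y_*-\varepsilon'),\qquad u=g(X)-g(X'),\qquad |u|\le r:=L(2/k)^s .
\]
Near zero, the nonnegative variable $\varepsilon+(y_*-\varepsilon')$ has density
\[
y^{2\alpha-1}\int_0^1\{v(1-v)\}^{\alpha-1}\ell(yv)\ell_*(y(1-v))\,dv .
\]
So Lemma 3.1 applies to it with $2\alpha$ in place of $\alpha$. With $F(u)=u\chi(u/r)$, the variable $F^\sharp(Y-Y'+y_*)$ has conditional mean $u$ and second moment at most $Cr^{2-2\alpha}$.

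Sum these variables over the occupied pairs of intervals and divide by $kp_n$. The result is unbiased for $\theta^{(n)}(g)$, and by independence its variance is at most
\[
C\,\frac{r^{2-2\alpha}}{kp_n}\le Ck^{-2s}\,\frac{k^{2\alpha s+1}}{n^2}\le Ck^{-2s}h^{1-\alpha-1/(2s)}.\qquad\square
\]

For beta errors with equal parameters and $s\le1$, the range of validity of (4.2) is thus determined except for the case of equality. For $s>1$ and unbounded densities we have not determined the exact range.
\medskip

\textbf{6.3. Series estimators.} Klaassen \emph{et al.} (2002) expect that improved Fourier coefficients will improve the series estimator of $f$ by a constant factor. For the errors considered here the gain is in the order of the variance. Let $K\varphi_k=\rho_k\varphi_{V,k}$ be a singular value decomposition, with $(\varphi_k)$ an orthonormal basis of the input functions and $(\varphi_{V,k})$ orthonormal in $L^2(\X)$. Put
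\[
\hat f=\sum_{k\le N}\rho_k^{-1}Z(\varphi_{V,k})\varphi_k .
\]
The bound (3.1) requires of $K$ only that $Kf\in\G$. It gives
\begin{equation}
\E\|\hat f-f\|^2\le C\eta_n^2\sum_{k\le N}\rho_k^{-2}+\sum_{k>N}\langle f,\varphi_k\rangle^2, \tag{6.3}
\end{equation}
which is the usual bound with $\eta_n^2=o(1/n)$ in place of $1/n$.

Our estimators use $s$, $L$ and the form of $\psi$ near its endpoints. Adaptation to these quantities, and exact constants for $\alpha<2$, are not addressed here.

\begin{thebibliography}{99}

\bibitem{D} Donoho, D.L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} \textbf{22}, 238--270.

\bibitem{DL} Donoho, D.L. \& Liu, R.C. (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} \textbf{19}, 668--701.

\bibitem{EJZ} van Es, B., Jongbloed, G. \& van Zuijlen, M. (1998). Isotonic inverse estimators for nonparametric deconvolution. \emph{Ann. Statist.} \textbf{26}, 2395--2406.

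\bibitem{G} Gayraud, G. (1997). Estimation of functionals of density support. \emph{Math. Methods Statist.} \textbf{6}, 26--46.

\bibitem{GL} Gill, R.D. \& Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1}, 59--79.

\bibitem{GP} Goldenshluger, A. \& Pereverzev, S.V. (2000). Adaptive estimation of linear functionals in Hilbert scales from indirect white noise observations. \emph{Probab. Theory Related Fields} \textbf{118}, 169--186.

\bibitem{HK} Hall, P. \& Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli} \textbf{15}, 614--633.

\bibitem{IH81} Ibragimov, I.A. \& Hasminskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.

\bibitem{IH84} Ibragimov, I.A. \& Hasminskii, R.Z. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. \emph{Theory Probab. Appl.} \textbf{29}, 18--32.

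\bibitem{JMR} Jirak, M., Meister, A. \& Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.} \textbf{42}, 1970--2002.

\bibitem{KLR} Klaassen, C.A.J., Lee, E.-J. \& Ruymgaart, F.H. (2002). Asymptotically efficient estimation of linear functionals in inverse regression models. arXiv:math/0212350.

\bibitem{KT} Korostelev, A.P. \& Tsybakov, A.B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer, New York.

\bibitem{MR} Meister, A. \& Rei\ss, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. \emph{Probab. Theory Related Fields} \textbf{155}, 201--229.

\bibitem{RS} Rei\ss, M. \& Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} \textbf{23}, 1022--1055.

\bibitem{RW} Rei\ss, M. \& Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. \emph{Bernoulli} \textbf{25}, 2597--2619.

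\bibitem{RG} Rhee, C.-H. \& Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} \textbf{63}, 1026--1043.

\bibitem{T} Trabs, M. (2015). Information bounds for inverse problems with application to deconvolution and L\'evy models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{51}, 1620--1650.

\bibitem{V} van der Vaart, A.W. (1991). On differentiable functionals. \emph{Ann. Statist.} \textbf{19}, 178--204.

\bibitem{W} Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. \emph{Ann. Math. Statist.} \textbf{43}, 113--122.

\end{thebibliography}

\end{document}
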